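# The proximal point algorithm for DC functions on complete Riemannian manifolds: focal points and sharp step-size conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Souza and Oliveira proposed a proximal point algorithm for a difference $g-h$ of convex functions on a Hadamard manifold. For step sizes in a compact subinterval of $(0,\infty)$, they proved that bounded runs cluster only at critical points. We find all complete manifolds and all positive step sizes $c_k$ for which this conclusion holds, when convex constraints are allowed, $h$ need be convex only near the feasible set, and no stopping test is used. It holds if and only if $\sum c_k=\infty$ and either $c_k\to0$ or the manifold is simply connected without focal points. For nonsummable steps, the convexity radius is the largest bound on the two half-steps of an iteration that guarantees the conclusion. If $h$ is convex on the whole manifold, the focal radius suffices. An inexact version with step halving, summable errors and nonsummable trial steps has only critical cluster points on every complete manifold.

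**Keywords** DC functions · proximal point algorithm · focal points · convexity radius

**Mathematics Subject Classification** 90C26 · 90C48 · 53C22

## 1 Introduction

The proximal point algorithm goes back to Martinet [1] and Rockafellar [2]. Ferreira and Oliveira [3] carried it over to convex functions on Hadamard manifolds. For Kurdyka–Łojasiewicz functions, Bento, Cruz Neto and Oliveira [4] later removed the restriction on the sign of the curvature.

This paper concerns the problem
$$\min_{x\in M} f(x)=g(x)-h(x),$$
with $M$ a complete Riemannian manifold and $g,h$ convex. Extending a Euclidean method of Sun, Sampaio and Candido [5], Souza and Oliveira [6] introduced Algorithm DCPPA:
$$w^k\in\partial h(x^k),\qquad y^k=\exp_{x^k}(c_kw^k),\qquad x^{k+1}\in\arg\min\Big\{g+\frac{1}{2c_k}d^2(\cdot,y^k)\Big\}.\tag{1}$$
Their main result [6, Theorem 4] says that all cluster points are critical if $M$ is Hadamard, $0<b\le c_k\le c$, $f$ is bounded below and $\{x^k\}$ is bounded.

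The later variants [7–9] also assume that $M$ is Hadamard. So does the closest extension of this theorem, by Amaral et al. [10], which treats a composite objective and drops boundedness of the iterates, but keeps the steps in a compact interval. Outside Hadamard manifolds, proximal DC methods have been studied for Fréchet regression under curvature bounds [11] and on embedded submanifolds [12]. We know of no earlier description of the manifolds on which (1) is correct.

We give such a description for the problems of Sect. 3, where $g$ may encode a convex constraint and $h$ is convex near the feasible set. The iteration is run without a stopping test.

- Bounded runs have only critical cluster points, for all problems, **if and only if** $\sum c_k=\infty$ and either $c_k\to0$ or $M$ is simply connected without focal points (Theorem 3). In the second case neither the steps nor the iterates need be bounded. Such manifolds can have curvature of both signs [13].
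- On every $M$, the conclusion holds if $\sum c_k=\infty$ and both $c_k\|w^k\|$ and $d(x^{k+1},y^k)$ are at most the convexity radius. On no $M$ can this bound be increased (Theorems 1 and 2).
- If $h$ is convex on all of $M$, the bound improves to the focal radius. For curvature at most $1$ and an $L$-Lipschitz $h$, nonsummable steps with $c_kL\le\pi/2$ suffice, and $\pi/2$ is optimal. On every complete noncompact manifold of positive curvature, some smooth unconstrained problem has an attracting cycle of noncritical points (Theorems 1 and 5).

Like [6, Theorem 4], these results concern cluster points and do not assert convergence of the whole sequence. The descent argument uses majorization by a nonlinear cost, an idea from generalized convexity [14,15].

Sect. 2 contains the geometric lemmas and Sect. 3 the convex analysis. Sect. 4 treats the exact algorithm, and Sect. 5 an inexact version that needs no curvature information. Sect. 6 gives the unconstrained examples and an application.

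## 2 Basic Concepts

Throughout, $M$ is a complete connected smooth Riemannian manifold of positive finite dimension; see [16,17] for the standard facts used. Open balls are denoted by $B(y,r)$ and the injectivity radius at $y$ by $\operatorname{inj}(y)$. A vector $\xi\in T_xM$ is *minimal* if $d(x,\exp_x\xi)=\|\xi\|$.

The *focal radius* $\operatorname{foc}(y)$ is the supremum of the $r$ such that $\langle J,J'\rangle>0$ on $(0,r)$ for every nonzero Jacobi field $J$ with $J(0)=0$ along a unit-speed geodesic from $y$. Both radii have positive lower bounds on compact sets. Their infima over $M$ are $\operatorname{inj}(M)$ and $\operatorname{foc}(M)$.

The manifold has *no focal points* if $\operatorname{foc}(M)=\infty$. By Rauch comparison, this holds when the sectional curvature satisfies $K\le0$, while $K\le\kappa$ with $\kappa>0$ gives $\operatorname{foc}(M)\ge\pi/(2\sqrt\kappa)$. Set
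$$\operatorname{conv}(M)=\min\{\operatorname{foc}(M),\tfrac12\operatorname{inj}(M)\}.$$
This is the classical convexity radius [18,19], but only the formula will be used. Without focal points the exponential maps are coverings. Hence $\operatorname{conv}(M)=\infty$ exactly when $M$ is simply connected without focal points.

The first lemma replaces the triangle comparison in [6]. Its proof uses two classical devices, lifting to a tangent ball and Whitehead's continuity argument.

**Lemma 1** *Let $y=\exp_xu$, $z\in M$ and $0\le r\le\operatorname{foc}(y)$. Suppose that $\max\{\|u\|,d(y,z)\}\le r$ or that $3\|u\|\le r$. Then some $\xi\in T_xM$ with $\exp_x\xi=z$ satisfies*
$$d^2(y,z)\ge\|u\|^2-2\langle u,\xi\rangle.\tag{2}$$
*If also $\operatorname{inj}\ge2r$ on $B(y,r)$, then $\xi$ can be chosen minimal.*

*Proof* The case $u=0$ is trivial, so let $u\ne0$ and $D=d(y,z)$. If $D\ge3\|u\|$, any minimal $\xi$ works, because $\|\xi\|\le D+\|u\|$ and
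$$D^2-\|u\|^2-2\|u\|(D+\|u\|)=(D-3\|u\|)(D+\|u\|)\ge0.$$
It remains to treat $\max\{\|u\|,D\}\le r$. We may assume that this inequality is strict: otherwise move $x$ and $z$ slightly toward $y$ and pass to a limit, noting that the vectors found below have norm at most $\|u\|+D$.

On $\tilde B=\{v\in T_yM:\|v\|<r\}$ the map $\exp_y$ is a local diffeomorphism. Give $\tilde B$ the pulled-back metric and let $\psi(v)=\|v\|^2/2$. By the Gauss lemma, $\operatorname{grad}\psi$ is the radial field. For the Jacobi fields above,
$$\operatorname{Hess}\psi(J(t),J(t))=t\langle J(t),J'(t)\rangle>0.$$
Let $\tilde x$ be the initial velocity of $t\mapsto\exp_x((1-t)u)$, and let $\tilde z$ be a minimal vector from $y$ to $z$. Put $r'=\max\{\|u\|,D\}$.

The norms $\|J\|$ increase, so radial retraction of $\tilde B$ onto the compact ball $\{\|v\|\le r'\}$ does not increase length. By Arzelà–Ascoli, there is therefore a shortest path from $\tilde x$ to $\tilde z$ in $\tilde B$. It is a geodesic of length at most $\|u\|+D$. Parametrize it on $[0,1]$, and let $\xi$ be the initial velocity of its image in $M$. Since $d\exp_y$ sends $\operatorname{grad}\psi(\tilde x)$ to $-u$, convexity of $\psi$ gives (2).

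Under the extra hypothesis, $\tilde B$ is isometric to $B=B(y,r)$. Any two points of $B$ are joined by a unique minimizing geodesic of $M$, depending continuously on them. The set of pairs whose geodesic lies in $B$ is nonempty and open. It is closed in $B\times B$, because along such a geodesic $\psi$ is largest at an endpoint. Thus it is all of $B\times B$, and (2) holds for the minimal $\xi$. □

Beyond the convexity radius, a move that points forward from the end of a segment can land nearer to its beginning.

**Lemma 2** *Let $\operatorname{conv}(M)<R<\infty$. There are a unit-speed geodesic $\sigma:[0,a]\to M$, which is the only minimizing geodesic from $q=\sigma(0)$ to $p=\sigma(a)$, and $u\in T_pM$, such that $y=\exp_pu$ satisfies*
$$\|u\|<R,\qquad\langle u,\sigma'(a)\rangle>0,\qquad d(q,y)<d(p,y).\tag{3}$$

*Proof* *Case 1: $\operatorname{inj}(M)<R$.* Take a unit-speed geodesic $\gamma$ from a point $p$ with cut time $l<R$. For $t\in(l,R)$ close to $l$, put $u=t\gamma'(0)$ and $y=\gamma(t)\ne p$. Let $v$ be the unit initial vector of a minimizing geodesic from $p$ to $y$.

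If $v=\gamma'(0)$, then $\gamma(t)=\gamma(t')$ for some $t'\in[2l-t,l]$, contradicting injectivity of $\gamma$ near $l$. So $v\ne\gamma'(0)$, and the unit vector $e$ along $\gamma'(0)-v$ satisfies $\langle u,e\rangle>0>\langle v,e\rangle$. By the first variation formula, a short segment ending at $p$ with velocity $e$ satisfies (3).

*Case 2: $\operatorname{foc}(M)<R\le\operatorname{inj}(M)$.* Along some unit-speed geodesic $\gamma$, a nonzero Jacobi field has $J(0)=0$ and $\langle J,J'\rangle(t_0)\le0$, with $0<t_0<R$. Passing to its normal component and rescaling, assume that $e=J(t_0)$ is a unit normal vector. Put $y=\gamma(-\epsilon)$, where $0<\epsilon<R-t_0$.

Extended by zero to $[-\epsilon,0]$, the field $J$ has nonpositive index form and is not a Jacobi field. The index lemma gives $\operatorname{Hess}d(\cdot,y)(e,e)<0$. Thus $D(s)=d(y,\exp_{\gamma(t_0)}se)$ has $D'(0)=0>D''(0)$. For small $s>0$ we obtain $D(-2s)<D(s)<R$ and $D'(s)<0$. Take the segment with parameters $[-2s,s]$ and $u=\exp_p^{-1}y$.

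*Case 3: $R\le\min\{\operatorname{foc}(M),\operatorname{inj}(M)\}$.* Then $l=\operatorname{inj}(q)<2R$ for some $q$. No nonzero Jacobi field vanishes at times $0$ and $l$, since its norm would have a maximum within $l/2<R$ of one end. Klingenberg's lemma [16, Chap. 13, Proposition 2.12] therefore gives a unit-speed geodesic loop $\gamma:[0,2l]\to M$ at $q$ with minimizing halves.

Choose a small $\epsilon>0$ with $l/2+\epsilon<R$. Take $\sigma=\gamma|_{[0,l-\epsilon]}$ and $u=(l/2+\epsilon)\gamma'(l-\epsilon)$. Then $y=\gamma(3l/2)$ and $d(q,y)\le l/2<\|u\|=d(p,y)$. □

The next estimate is uniform over all step sizes.

**Lemma 3** *For $\bar x\in M$ and $L>0$ there are $r\in(0,\operatorname{inj}(\bar x))$ and $\Lambda>0$ such that*
$$\frac1{2c}d^2(\exp_x\xi,\exp_xcw)\le\frac c2\|w\|^2-\langle w,\xi\rangle+\frac{\Lambda\|\xi\|^2}{\min\{c,1\}}$$
*whenever $x\in B(\bar x,r)$, $\|w\|\le L$, $\|\xi\|\le r$ and $c>0$.*

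*Proof* Choose $r\le L$ with $\operatorname{inj}>4r$ on $\bar B(\bar x,2r)$, so that $d^2$ is smooth on the square of this ball. Put $z=\exp_x\xi$ and $s=\min\{c,r/L\}\ge(r/L)\min\{c,1\}$. The triangle and Cauchy–Schwarz inequalities give
$$\frac1c\,d^2(z,\exp_xcw)\le\frac1s\,d^2(z,\exp_xsw)+(c-s)\|w\|^2.$$
By Taylor's formula, $d^2(z,\exp_xsw)\le s^2\|w\|^2-2s\langle w,\xi\rangle+\Lambda'\|\xi\|^2$ with a uniform constant $\Lambda'$. Combining the two bounds proves the lemma. □

## 3 Convexity on Riemannian Manifolds

A set is *convex* if it contains every minimizing geodesic between two of its points. A *problem* is a pair $(g,h)$ with the following properties.

- $g:M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex along minimizing geodesics.
- $h:\Omega\to\mathbb R$ is defined on an open set $\Omega\supset\overline{\operatorname{dom}g}$ and is convex along every geodesic segment in $\Omega$.

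This includes all pairs of finite convex functions on $M$. It also includes $g=\delta_C$, the indicator of a nonempty closed convex set, as in [6, Sect. 6.2].

For $\epsilon\ge0$, write $w\in\partial_\epsilon h(x)$ if
$$h(\exp_x\xi)\ge h(x)+\langle w,\xi\rangle-\epsilon\quad\text{whenever }\exp_x([0,1]\xi)\subset\Omega,\tag{4}$$
and let $\partial h=\partial_0h$. For $x\in\operatorname{dom}g$, write $v\in\partial g(x)$ if $g(\exp_x\xi)\ge g(x)+\langle v,\xi\rangle$ for all small $\xi$. A point $x\in\operatorname{dom}g$ is *critical* if $\partial g(x)\cap\partial h(x)\ne\emptyset$. In the setting of [6] these are the usual notions.

The function $h$ is locally Lipschitz and $\partial h(x)\neq\emptyset$ on $\Omega$ [20, Chap. 3]. It follows from (4) that $\partial_1h$ is locally bounded. Also, if $w_j\in\partial_{\epsilon_j}h(x_j)$, $\epsilon_j\to0$ and $(x_j,w_j)\to(x,w)$ with $x\in\Omega$, then $w\in\partial h(x)$.

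Given $x\in\operatorname{dom}g$, $w\in T_xM$ and $c>0$, put
$$y=\exp_xcw,\qquad\Phi=g+\frac1{2c}d^2(\cdot,y),\qquad\Delta(x,w,c)=g(x)+\frac c2\|w\|^2-\min\Phi.$$
The minimum is attained. Indeed, $g$ is bounded below on $\bar B(x,1)$, so by convexity it decreases at most linearly in $d(x,\cdot)$. Moreover, $\Delta\ge0$ because $d(x,y)\le c\|w\|$.

**Lemma 4** *If $\Phi(z)\le\min\Phi+\epsilon$, then $d(x,z)\le20c\|w\|+c+2(\Delta+\epsilon)$.*

*Proof* Put $D=d(x,z)$ and $r=c\|w\|$, and assume $D\ge20r$. We have
$$g(x)\le\min\Phi+\Delta,\qquad g(z)\le\min\Phi+\epsilon-\frac{(D-r)^2}{2c}.$$
Evaluating $\Phi$ at the midpoint of a minimizing geodesic from $x$ to $z$ gives
$$0\le\frac{\Delta+\epsilon}2-\frac{(D-r)^2}{4c}+\frac{(D/2+r)^2}{2c}.$$
Thus $2c(\Delta+\epsilon)\ge D^2/2-4Dr-r^2\ge D^2/4$, and $D\le\sqrt{8c(\Delta+\epsilon)}\le c+2(\Delta+\epsilon)$. □

**Lemma 5** *If $\bar x\in\operatorname{dom}g$ is not critical, there is $a>0$ such that*
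$$\Delta(x,w,c)\ge a\min\{c,1\}$$
*for all $x\in B(\bar x,a)\cap\operatorname{dom}g$, $w\in\partial_ah(x)$ and $c>0$.*

*Proof* Otherwise there are $x_j\to\bar x$, $w_j\in\partial_{1/j}h(x_j)$ and $c_j>0$ with $\Delta(x_j,w_j,c_j)/m_j\to0$, where $m_j=\min\{c_j,1\}$. We may assume $\|w_j\|\le L$ and $w_j\to\bar w\in\partial h(\bar x)$. Take $r,\Lambda$ from Lemma 3.

Fix $z\in B(\bar x,r)\cap\operatorname{dom}g$ and $\tau\in(0,1)$, and let $\xi_j=\exp_{x_j}^{-1}z$. Evaluate $\Phi$ at $\exp_{x_j}(\tau m_j\xi_j)$. For large $j$, convexity and Lemma 3 give
$$\frac{\Delta(x_j,w_j,c_j)}{m_j}\ge\tau\big[g(x_j)-g(z)+\langle w_j,\xi_j\rangle\big]-\Lambda r^2\tau^2.$$
Let $j\to\infty$, using lower semicontinuity, then divide by $\tau$ and let $\tau\to0$. We obtain $g(z)\ge g(\bar x)+\langle\bar w,\exp_{\bar x}^{-1}z\rangle$. Hence $\bar w\in\partial g(\bar x)$, a contradiction. □

## 4 Proximal Point Algorithm

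**Algorithm (DCPPA)**

Step 1: Choose $x^0\in\operatorname{dom}g$ and positive numbers $c_k$. Set $k=0$.

Step 2: Choose $w^k\in\partial h(x^k)$ and put $y^k=\exp_{x^k}(c_kw^k)$.

Step 3: Choose a minimizer $x^{k+1}$ of $g+d^2(\cdot,y^k)/(2c_k)$. Increase $k$ and go to Step 2.

A *run* is any infinite sequence obtained in this way. Write $d_k=d(x^k,x^{k+1})$ and $\Delta_k=\Delta(x^k,w^k,c_k)$. Call step $k$ *safe* if $z=x^{k+1}$ satisfies
$$h(z)+\frac1{2c_k}d^2(z,y^k)\ge h(x^k)+\frac{c_k}2\|w^k\|^2.\tag{5}$$
By the definition of $\Delta_k$, a safe step gives
$$f(x^{k+1})\le f(x^k)-\Delta_k.\tag{6}$$
Let $\rho=\operatorname{foc}(M)$ if $\Omega=M$, and $\rho=\operatorname{conv}(M)$ otherwise.

**Proposition 1** *Step $k$ is safe in each of the following cases:*

1. *$\max\{c_k\|w^k\|,d(x^{k+1},y^k)\}\le\rho$, or $3c_k\|w^k\|\le\rho$;*
2. *$\Omega=M$, $h$ is $L$-Lipschitz and $c_kL\le\operatorname{foc}(M)$;*
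3. *$x^k$ lies in a compact set $Z$ and $c_k\|w^k\|\le r_Z$, where $r_Z>0$ depends only on $M$ and $Z$.*

*Proof* Put $u=c_kw^k$. If $z=\exp_{x^k}\xi$ satisfies (2) and the segment lies in $\Omega$, then (4) gives (5). The segment lies in $\Omega$ if $\Omega=M$, or if $\xi$ is minimal and $z\in\operatorname{dom}g$. So item 1 follows from Lemma 1 with $r=\rho$.

In item 2, the function $h+d^2(\cdot,y^k)/(2c_k)$ has a minimizer $z$. We have $d(z,y^k)\le c_kL$, since otherwise moving toward $y^k$ would lower its value. Also $\|u\|\le c_kL$. Lemma 1 gives (5) at this minimizer, and hence everywhere.

For item 3, choose $r\in(0,1]$ with $\operatorname{foc}\ge r$ and $\operatorname{inj}\ge2r$ at all points within distance $2$ of $Z$. Take $r_Z=r/3$ and apply Lemma 1. □

**Proposition 2** *Suppose that all but finitely many steps of a run are safe. If the run has a noncritical cluster point $\bar x$, then $\sum c_k<\infty$ and $x^k\to\bar x$.*

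*Proof* By (6) and lower semicontinuity of $f$ at $\bar x\in\Omega$, we have $\bar x\in\operatorname{dom}g$ and $\sum\Delta_k<\infty$. Take $a$ from Lemma 5, small enough that $\partial_ah$ is bounded on $B(\bar x,a)\subset\Omega$. Let $I=\{k:x^k\in B(\bar x,a)\}$.

Lemma 5 gives $\sum_{k\in I}\min\{c_k,1\}<\infty$, and hence $\sum_{k\in I}c_k<\infty$. Lemma 4 then gives $\sum_{k\in I}d_k<\infty$. Choose $k_0$ with
$$d(x^{k_0},\bar x)<\frac a2,\qquad\sum_{k\in I,\ k\ge k_0}d_k<\frac a2.$$
By induction, every $k\ge k_0$ belongs to $I$. Both assertions follow. □

**Theorem 1** *Let $\sum c_k=\infty$. Every cluster point of a run is critical in each of the following cases:*

1. *$M$ has no focal points, and either $M$ is simply connected or $\Omega=M$;*
2. *for all large $k$, $\max\{c_k\|w^k\|,d(x^{k+1},y^k)\}\le\rho$ or $3c_k\|w^k\|\le\rho$;*
3. *$\Omega=M$, $h$ is $L$-Lipschitz and $c_kL\le\operatorname{foc}(M)$ for all large $k$;*
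4. *the run is bounded and $c_k\to0$.*

*Proof* In item 1 we have $\rho=\infty$. In item 4 the $w^k$ are bounded, so $c_k\|w^k\|\to0$. In every case Proposition 1 shows that all late steps are safe, and Proposition 2 applies. □

We now show that, on each manifold, no number larger than $\operatorname{conv}(M)$ can serve as the bound on the two half-steps.

**Theorem 2** *Let $\operatorname{conv}(M)<R<\infty$ and $c>0$. There are a compact convex set $C$ and a smooth $h$, with positive definite Hessian near $C$ and $c\|\operatorname{grad}h\|<R$ on $C$, with the following property. Every run for $(\delta_C,h)$ has a noncritical cluster point, provided that*

1. *$c$ is a cluster value of $\{c_k\}$; or*
2. *$\operatorname{inj}(M)=\infty$ and $c_k\ge c$ infinitely often.*

*For $c_k\equiv c$, these runs satisfy $\max\{c_k\|w^k\|,d(x^{k+1},y^k)\}<R$.*

*Proof* Use the notation of Lemma 2, and let $C=\sigma([0,a])$ and $\alpha=\langle u,\sigma'(a)\rangle$. Take Fermi coordinates $X$ along $\sigma$ in which $\sigma(t)=(t-a,0,\dots,0)$. On $C$ the coordinate frame is orthonormal and the Christoffel symbols vanish. Identifying $u$ with its coordinates, define
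$$h=\frac1c\Big(u\cdot X+\frac{\alpha}{4a}|X|^2\Big).$$
Its Hessian is positive definite on $C$, and hence on an open set $\Omega\supset C$.

On $C$, the first coordinate of $c\operatorname{grad}h$ lies in $[\alpha/2,\alpha]$ and the others are those of $u$. Thus $c\|\operatorname{grad}h\|\le\|u\|<R$ and $c\operatorname{grad}h(p)=u$. Since $(h\circ\sigma)'>0$, the only critical point is $p$. By compactness, it suffices to show that no run converges to $p$.

Suppose $x^k\to p$. Since $x^{k+1}$ is a nearest point of $C$ to $y^k$,
$$d(x^k,y^k)\le d_k+d(q,y^k).\tag{7}$$
In case 1, $y^k\to y$ along a subsequence. Then (7) gives $d(p,y)\le d(q,y)$, contradicting (3).

In case 2, put $\bar y^k=\exp_{x^k}(cw^k)$, so that $\bar y^k\to y$. When $c_k\ge c$, this point lies on the minimizing geodesic from $x^k$ to $y^k$. Subtracting $d(\bar y^k,y^k)$ from (7) gives $d(x^k,\bar y^k)\le d_k+d(q,\bar y^k)$, and the same contradiction follows.

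The last assertion holds because $d(x^{k+1},y^k)\le d(x^k,y^k)\le c_k\|w^k\|$. □

**Theorem 3** *For a complete manifold $M$ and any positive sequence $\{c_k\}$, the following are equivalent.*

1. *For every problem on $M$, all cluster points of every bounded run are critical.*
2. *$\sum c_k=\infty$, and either $c_k\to0$ or $M$ is simply connected without focal points.*

*Proof* Theorem 1 shows that 2 implies 1. For the converse we first describe a family of problems.

Take a unit-speed geodesic $\gamma$ and a small $\eta>0$, and put
$$o=\gamma(0),\qquad p=\gamma(\eta),\qquad C=\bar B(o,\eta),\qquad h_0=d(\cdot,\gamma(-2\eta)).$$
Then $C$ is convex, $h_0$ is smooth and convex near $C$, and $p$ is the unique maximizer of $h_0$ on $C$. Consider $(\delta_C,\chi\circ h_0)$, where $\chi:\mathbb R\to\mathbb R$ is convex with positive slopes. The subgradients of $\chi\circ h_0$ at $x$ are $\lambda\operatorname{grad}h_0(x)$ with $\lambda\in\partial\chi(h_0(x))$.

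At a critical point $x$, the vector $\operatorname{grad}h_0(x)$ must be the outer normal of $C$. The segment from $\gamma(-2\eta)$ to $x$ then passes through $o$, so $x=p$. Thus any run that does not converge to $p$ violates 1.

If $\sum c_k<\infty$, take $\chi(s)=\epsilon s$ with $2\epsilon\sum c_k<\eta$, and $x^0=o$. Since $d_k\le2\epsilon c_k$, the run does not converge to $p$.

Now suppose that $c_k\not\to0$ and $\operatorname{conv}(M)<\infty$. Theorem 2 settles every case except the following one: $\operatorname{inj}(M)<\infty$, and $\{c_k\}$ is unbounded with no cluster value in $(0,\infty)$. In this case choose $\gamma$ with finite cut time $l$ from $o$.

*Claim.* There is $\delta>0$ such that every geodesic segment of length $l+1$ contains a point whose nearest points in $C$ all lie outside $B(p,\delta)$.

Suppose that points $y_j$ have nearest points $z_j\to p$. Either $y_j=z_j$, or $z_j$ lies on a minimizing geodesic from $o$ to $y_j$. In the latter case the initial directions tend to $\gamma'(0)$, and $\limsup d(o,y_j)\le l$ because limits of minimizing geodesics minimize. Hence $d(y_j,\gamma([0,l]))\to0$.

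If the claim failed for $\delta=1/j$ and all $j$, a subsequence of the offending segments would converge to a geodesic of length $l+1$ inside $\gamma([0,l])$. This is impossible, since a locally injective path in that arc is monotone and has length at most $l$. The claim is proved.

*Construction of a run.* Starting at $x^0=o$, we use $w^k=\lambda_k\operatorname{grad}h_0(x^k)$ and find $\chi$ afterwards. Write $s_k=h_0(x^k)$. Call $k$ a *record* if $s_k\ge s_i$ for all $i<k$ with $x^i\ne p$. Put $\mu_k=2$ if $x^k=p$, and otherwise
$$\mu_k=\max\big(\{1\}\cup\{\lambda_i:i<k,\ s_i\le s_k\}\big).$$
Some steps will be called *jumps*. Let $j$ be the number of jumps before step $k$.

- If $k$ is a record and $2^{-j-1}c_k\ge l+1$, step $k$ is a jump. Using the claim, choose $\lambda_k\in[\mu_k,\mu_k+2^{-j-1}]$ so that $d(x^{k+1},p)\ge\delta$.
- Otherwise put $\lambda_k=\mu_k$.

The multipliers lie in $[1,2)$ away from $p$ and in $[2,3]$ at $p$. Moreover,
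$$s_i<s_k\ \Longrightarrow\ \lambda_i\le\lambda_k\qquad\text{for all }i,k.\tag{8}$$
This is clear if $x^k=p$. For iterates other than $p$, use induction on the newest index $k$. By the definition of $\mu_k$, the multiplier $\lambda_k$ dominates the earlier multipliers at lower levels. If an earlier such iterate has $s_i>s_k$, then $k$ is not a record, so $\lambda_k=\mu_k\le\lambda_i$ by the induction hypothesis.

Let $\chi$ be a primitive of the nondecreasing function $s\mapsto\sup(\{1\}\cup\{\lambda_i:s_i<s\})$. By (8), $\lambda_k\in\partial\chi(s_k)$ for all $k$. Our sequence is therefore a run for $(\delta_C,\chi\circ h_0)$.

Suppose that it converges to $p$. Then there are finitely many jumps and infinitely many records. If $c_k\le r_C/3$, step $k$ is safe, so $s_{k+1}\ge s_k$ by (6). Such a step takes a record to a record. Since $\{c_k\}$ is unbounded, infinitely many records have $c_k>r_C/3$. Along them $c_k\to\infty$, so all sufficiently late ones are jumps. This is a contradiction. □

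**Remark 1** In [6] the algorithm stops when $x^{k+1}=x^k$. If this step is safe, repeating it forever and applying Proposition 2 shows that $x^k$ is critical. The test does not rescue the example of Theorem 2 with $c_k\equiv c$, where $p$ is not a fixed point. Theorem 3 is stated for the iteration without this test.

## 5 Inexact Version

Inequality (5) can be checked during the computation. This gives a method for every complete manifold that needs no knowledge of its radii and tolerates errors in both steps.

**Algorithm (IDCPPA-S)**

Step 1: Choose $x^0\in\operatorname{dom}g$, trial steps $\bar c_k>0$ and tolerances $\epsilon_k\ge0$. Set $k=0$.

Step 2: Choose $w^k\in\partial_{\epsilon_k}h(x^k)$ and set $c_k=\bar c_k$.

Step 3: Put $y^k=\exp_{x^k}(c_kw^k)$ and find $z$ minimizing $g+d^2(\cdot,y^k)/(2c_k)$ to within $\epsilon_k$ in value.

Step 4: If (5) holds with $\epsilon_k$ subtracted from its right side, set $x^{k+1}=z$, increase $k$ and go to Step 2. Otherwise halve $c_k$ and go to Step 3.

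**Theorem 4** *On every complete manifold, each iteration uses finitely many halvings. If $\sum\bar c_k=\infty$ and $\sum\epsilon_k<\infty$, every cluster point is critical. Under item 1 of Theorem 1, no halving occurs.*

*Proof* The proof of items 1 and 3 of Proposition 1 uses only (4) and $z\in\operatorname{dom}g$. With an $\epsilon_k$-subgradient it gives the test of Step 4. This proves the first and last assertions.

Accepted steps satisfy
$$f(x^{k+1})\le f(x^k)-\Delta_k+2\epsilon_k.$$
Let $\bar x$ be a noncritical cluster point. As before, $\bar x\in\operatorname{dom}g$ and $\sum\Delta_k<\infty$. Define $a$ and $I$ as in Proposition 2, and discard an initial part of the sequence so that $\epsilon_k\le a$. Lemma 5 gives $\sum_{k\in I}c_k<\infty$, and Lemma 4 gives $\sum_{k\in I}d_k<\infty$. The same induction yields $x^k\to\bar x$ and $\sum c_k<\infty$.

The iterates now lie in a compact set $Z$, and $\|w^k\|\le L$ for some $L>0$. Every trial step not exceeding $r_Z/L$ is accepted. Hence $c_k\ge\min\{\bar c_k,r_Z/(2L)\}$, which forces $\sum c_k=\infty$, a contradiction. □

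On a Hadamard manifold, the inexactness condition (16) of [6] implies the one in Step 3, by convexity of $d^2(\cdot,y^k)$. So Theorem 4 also extends the criticality assertion of [6, Theorem 5].

## 6 Examples and application

### 6.1 Examples

The counterexamples of Sect. 4 use constraints. This cannot be avoided on all manifolds, since finite convex functions on a compact manifold are constant. We do not classify the manifolds for unconstrained problems alone, but these problems also fail on a large class.

**Theorem 5** *In each setting below there are smooth $g,h:M\to\mathbb R$, with positive definite Hessians and $g-h$ compactly supported, for which DCPPA with $c_k\equiv c$ has a locally attracting cycle of two noncritical points.*

1. *$M$ is any complete noncompact manifold of dimension at least two with $K>0$, and $c>0$ is arbitrary.*
2. *$c>\pi/2$ is arbitrary, and $M$ is a suitable complete plane with $0\le K\le1$. Here $g$ and $h$ can be taken $1$-Lipschitz.*

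Item 2 shows that the bound $c_kL\le\pi/2$, given by Theorem 1 for $K\le1$, is optimal. Both items follow from one local construction. Write $\psi_y=d^2(\cdot,y)/(2c)$.

**Lemma 6** *Let $\phi:M\to\mathbb R$ be smooth with positive definite Hessian. Suppose that $\phi+\psi_y$ has a unique minimizer $x$, which is not a cut point of $y$, and that $A=\operatorname{Hess}\psi_y(x)$ has a negative eigenvalue. Then the conclusion of Theorem 5 holds for some compactly supported, arbitrarily $C^1$-small perturbations $g,h$ of $\phi$.*

*Proof* We use a standard logarithmic cutoff to prescribe Hessians. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a symmetric matrix $Q$ and small $\delta>0$, define in normal coordinates
$$\beta_Q(z)=\tfrac12\,\vartheta\Big(\frac{\log|z|}{\log\delta}\Big)\langle Qz,z\rangle.$$
It is supported in $|z|\le\delta$ and equals $\frac12\langle Qz,z\rangle$ near $0$. As $\delta\to0$ it tends to zero in $C^1$, and its Hessian is everywhere within $O(1/|\log\delta|)$ of $\{\theta Q:0\le\theta\le1\}$.

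After adding to $\phi$ a small nonnegative cutoff multiple of $d^2(\cdot,x)$, we may assume $P+A\succ0$, where $P=\operatorname{Hess}\phi(x)$. Let $Ae=-\alpha e$ with $\alpha>0$ and $\|e\|=1$. Choose $G\succ0$ with $Ge=\frac32\alpha e$ and $G+A\succ0$, and let $H=\frac\alpha2I$. In coordinates centered at $x$, put
$$g=\phi+\beta_{G-P},\qquad h_0=\phi+\beta_{H-P}.$$
For small $\delta$, both have positive definite Hessians. The Hessian of $g+\psi_y$ is positive definite on a fixed small closed convex ball $U$ about $x$, and $x$ remains its unique global minimizer.

By continuity and coercivity, there are $\nu>0$ and a compact neighborhood $W$ of $y$ such that, for $y'\in W$,
$$\operatorname{Hess}(g+\psi_{y'})\succeq\nu I\ \text{ on }U,\qquad\inf_{M\setminus U}(g+\psi_{y'})\ge(g+\psi_{y'})(x)+\nu.\tag{9}$$
Thus a zero of $\operatorname{grad}(g+\psi_{y'})$ in $U$ is the unique global minimizer.

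For small $t>0$, set
$$x_\pm=\exp_x(\pm te),\qquad y_\pm=\exp_{x_\mp}(c\operatorname{grad}g(x_\mp)),\qquad w_\pm=-\operatorname{grad}\psi_{y_\pm}(x_\pm).$$
Then $y_\pm\in W$, the minimizer of $g+\psi_{y_\pm}$ is $x_\mp$, and $\exp_{x_\pm}(cw_\pm)=y_\pm$. Since $(G+2A)e=-He$, Taylor expansion gives
$$\begin{aligned}w_\pm&=\operatorname{grad}g(x_\mp)\mp2tAe+O(t^2)\\&=\operatorname{grad}\phi(x)\pm tHe+O(t^2)=\operatorname{grad}h_0(x_\pm)+O(t^2).\end{aligned}$$
Gradients of size $O(t^2)$ at $\pm te$ can be interpolated by a quadratic polynomial with coefficients $O(t)$. Add this polynomial, times a fixed cutoff, to $h_0$. For small $t$ the resulting $h$ has positive definite Hessian and $\operatorname{grad}h(x_\pm)=w_\pm$. The algorithm now exchanges $x_+$ and $x_-$, while
$$\operatorname{grad}(g-h)(x_\pm)=\pm\alpha te+O(t^2)\ne0.$$

Finally, the implicit function theorem shows that the iteration map is smooth near $x_\pm$. Its derivative there is
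$$[\operatorname{Hess}(g+\psi_{y_\pm})(x_\mp)]^{-1}E_\pm,$$
where $E_\pm$ depends only on $h$, $c$, the metric and the two points. Add to $g$ functions $\beta_{NI}$ centered at $x_+$ and $x_-$, taking first $N$ large and then $\delta$ small. This preserves the gradients at $x_\pm$, positivity of the Hessian, and (9) with $\nu/2$. Both derivatives then have norm less than one, so the cycle attracts. □

*Proof of Theorem 5* Let $\gamma$ be a unit-speed ray, $x=\gamma(0)$ and $y=\gamma(\ell)$. Let $E$ be a parallel unit normal field along $\gamma$. The second variation formula gives
$$\operatorname{Hess}d(\cdot,y)(E(0),E(0))\le\int_0^\ell\big(j'^2-K(\gamma',E)j^2\big)\,ds\tag{10}$$
for every continuous piecewise smooth $j$ with $j(0)=1$ and $j(\ell)=0$. A negative right side makes $\operatorname{Hess}\psi_y(x)$ have a negative eigenvalue.

*Item 1.* By Greene and Wu [21], a complete noncompact manifold with $K>0$ has a smooth function $\phi_0$ with positive definite Hessian and compact sublevel sets. Normalize it so that $\min\phi_0<0$, and let $D=\{\phi_0\le0\}$. A limit of shortest geodesics from $D$ to a divergent sequence is a ray $\gamma$ with $d(\gamma(s),D)=s$.

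The point $x=\gamma(0)$ is the unique nearest point of $D$ to $y=\gamma(\ell)$, and is not a cut point of $y$. With $j(s)=1-s/\ell$, the right side of (10) is negative for large $\ell$. Fix such an $\ell$.

The optimality conditions give $\mu>0$ such that $\mu\phi_0+\psi_y$ has zero gradient at $x$ and nonnegative Hessian on $T_x\partial D$. Add to $\phi_0$ a small nonnegative cutoff multiple of $d^2(\cdot,x)$. This shrinks $D$, keeps $x\in D$, and makes that restricted Hessian positive definite. For $\lambda>0$, put
$$\phi_\lambda=\frac\mu\lambda\big(e^{\lambda\phi_0}-1\big).$$
These functions have positive definite Hessians, vanish at $x$, and increase to $\delta_D$ as $\lambda\to\infty$. At $x$,
$$\operatorname{Hess}(\phi_\lambda+\psi_y)=\operatorname{Hess}(\mu\phi_0+\psi_y)+\lambda\mu\,d\phi_0\otimes d\phi_0,$$
which is positive definite for some $\lambda=\lambda_0$. By monotonicity, $x$ is the unique minimizer of $\phi_\lambda+\psi_y$ on one open neighborhood $V$ for all $\lambda\ge\lambda_0$.

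The compact sets $\{z\notin V:\phi_\lambda(z)+\psi_y(z)\le\psi_y(x)\}$ decrease with $\lambda$ and have empty intersection. One of them, with $\lambda\ge\lambda_0$, is therefore empty, and Lemma 6 applies to $\phi_\lambda$.

*Item 2.* Choose $\lambda<1$ with $\lambda c>\pi/2$. Take $\epsilon>0$ so small that $b=\pi/2-2\epsilon$ is positive and $b+\cot b<\lambda c$. Let $K(r)\in[0,1]$ be smooth, equal to $1$ for $r\le\pi/2-\epsilon$ and to $0$ for $r\ge\pi/2-\epsilon/2$. Solve
$$m''+Km=0,\qquad m(0)=0,\quad m'(0)=1.$$
Sturm comparison gives $m'>0$ on $[0,\pi/2)$, and $m'$ is constant afterwards. The metric $dr^2+m(r)^2d\theta^2$ makes the plane complete with curvature $K(r)$, and its meridians are rays.

Let $\chi(r)=\lambda\sqrt{\eta^2+r^2}$. Since $m'>0$, the function $\phi=\chi(r)$ has positive definite Hessian, and it is $\lambda$-Lipschitz. For small $\eta>0$ we have $\ell:=c\chi'(\epsilon)>b+\cot b$. Take $x,y$ on one meridian, at radii $\epsilon$ and $\epsilon+\ell$. Then
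$$\phi(z)+\psi_y(z)\ge\chi(r(z))+\frac{(\epsilon+\ell-r(z))^2}{2c}.$$
The right side is least exactly when $r(z)=\epsilon$, and on that circle equality holds only at $x$. So $x$ is the unique minimizer.

In (10), let $j(s)=\cos s$ on $[0,b]$ and let $j$ be affine on $[b,\ell]$. The integral is at most
$$-\sin b\cos b+\frac{\cos^2b}{\ell-b}<0.$$
Lemma 6 applies, and sufficiently small perturbations are $1$-Lipschitz because $\lambda<1$. □

### 6.2 Application to constrained maximization problems

Consider maximizing $h$ over a closed convex set $C$, with $h$ convex near $C$. For $g=\delta_C$, Step 3 of DCPPA selects a nearest point of $C$ to $\exp_{x^k}(c_kw^k)$, so $d(x^{k+1},y^k)\le c_k\|w^k\|$. Write $N_C=\partial\delta_C$. Theorems 1 and 2 give the following exact rule.

**Corollary 1** *If $\sum c_k=\infty$ and $c_k\|w^k\|\le\operatorname{conv}(M)$ for all large $k$, every cluster point $\bar x$ satisfies $\partial h(\bar x)\cap N_C(\bar x)\ne\emptyset$. On every $M$, the assertion becomes false if $\operatorname{conv}(M)$ is replaced by a larger number.*

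The exact bound is $\pi/2$ on the unit sphere and $\pi/4$ on real projective space of curvature one. On a flat torus it is one quarter of the length of a shortest closed geodesic.
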